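# Time aggregation in time $n^{1+\delta}$ and storage $n^{\delta}$ for uniformly elliptic Markov decision processes on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov decision processes on a $d$-dimensional periodic lattice with $n$ states, all of them controllable. Every action has bounded range, is uniformly elliptic, and is symmetric up to a drift of order $n^{-1/d}$. Otherwise the data may vary arbitrarily from state to state. For fixed $d$, boundedly many actions and every $\delta>0$, we give a deterministic algorithm that finds the optimal average cost, the potentials and a policy, to any inverse polynomial accuracy, in time $O(n^{1+\delta})$ with $O(n^{\delta})$ words of working storage. The model is read-only, and neither the potential vector nor the policy is ever held in memory. For $d\le2$ the policy can be run on-line in the same storage, at expected amortized time $O(n^\delta)$ per transition. The method applies time aggregation recursively, at artificial regeneration times.

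*Keywords:* Time aggregation; Markov decision processes; Regeneration; Harnack inequality; Time and storage complexity

## 1. Introduction

Time aggregation replaces a Markov decision process (MDP) by the process embedded at its visits to a small set of states. The reduction is exact when the other states are uncontrolled (Forestier & Varaiya, 1978; Cao, Ren, Bhatnagar, Fu, & Marcus, 2002). When every state is controllable, Cao et al. partition the state space and optimize one part at a time. They leave open whether partitioning saves computation. They also describe a trade-off: smaller parts need less storage but more steps, and the policy itself must still be stored.

We show that for controlled random walks in the diffusive regime there is essentially no such trade-off. Time $n^{1+\delta}$, little more than is needed to read the model, and storage $n^\delta$ can be had together. The storage bound includes the policy. The controller may change the variance as well as the drift, and no smoothness is assumed.

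The proof has three parts. First, the Harnack inequality makes the walk regenerate in each block of a partition, so the embedded chain needs only one state per block. Second, a coordinator solves a problem with $N$ blocks by $N$ times a polylogarithmic number of block optimizations. The difficulty here is that the regeneration laws depend on the policy, so the coordinates of the aggregated problem change during the computation. We construct a barrier that pays for these changes. Third, every function computed along the way is determined by one number per cell of a coarse grid. We store these numbers and recompute the rest when it is needed.

For this class, value iteration takes about $n^{1+2/d}$ operations. Interior point methods with nested dissection take about $n^{3/2}$ in the plane (Dong, Goranci, Li, Sachdeva, & Ye, 2024). The analyses of multigrid and multiscale methods by Hoppe (1986), Chow and Tsitsiklis (1991) and Bouvrie and Maggioni (2012) do not give almost linear bounds for rough data. The theory of Smears and Süli (2014) needs the Cordes condition, which restricts the variances when $d\ge3$. A fixed policy can be evaluated in almost linear time (Cohen et al., 2017; Kyng, Meierhans, & Probst Gutenberg, 2022). All these methods use at least linear storage.

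Small storage is known in other settings. Brandt (1977) proposed it for smooth problems solved to discretization accuracy. Ahmadinejad et al. (2020) obtained it for Eulerian random walks, without an almost linear time bound. We know of no earlier algorithm with both of our bounds, even for evaluating one policy.

Several tools are borrowed. The regeneration is the splitting of Nummelin (1978) and Athreya and Ney (1978), and its exponential localization parallels Målqvist and Peterseim (2014). Price coordination of Markov chains goes back to Kushner and Chen (1974). The closest predecessor of our coordinator is the decomposable convex optimization method of Dong, Jiang, Lee, Padmanabhan, and Ye (2022). It needs fixed low-dimensional coordinates for each block, which are not available here. We use $\ell_1$ steps as in that paper and Chen et al. (2022), and the simplex update of Yamnitsky and Levin (1982). Recovering a solution from a few nodal values is an idea of Foias and Temam (1984).

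Section 2 states the result. Sections 3–5 give the three parts of the proof. Section 6 treats on-line control and games, and Section 7 discusses the limits of the result.

## 2. The model, the result and two examples

Fix positive integers $d,r,A$ and positive numbers $\kappa,\beta$. The state space is the torus $(\mathbb Z/L\mathbb Z)^d$, and $n=L^d$. Distances are in the maximum norm. Each state $x$ has at most $A$ actions. Action $\alpha$ costs $f(x,\alpha)\in[-1,1]$ and moves the state to $x+z$, $|z|\le r$, with probability $p^\alpha(x,z)$.

**Assumption 1.** For all $x,\alpha,z$ and all unit coordinate vectors $e_i$,
$$p^\alpha(x,\pm e_i)\ge\kappa,\qquad |p^\alpha(x,z)-p^\alpha(x,-z)|\le\beta/L .$$

Every policy is then irreducible. The optimal average cost $\eta^*$ and potential $g^*$ are determined by
$$\eta^*+g^*=\min_\alpha\{f(\cdot,\alpha)+p^\alpha g^*\},\qquad g^*(0)=0 .$$
The data are rationals of $O(\log n)$ bits with read-only random access. The output is write-only, and storage is counted in words of $O(\log n)$ bits.

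**Theorem 1.** *Under Assumption 1, for any $\delta,K>0$, a deterministic algorithm with $O(n^\delta)$ storage does each of the following. The implied constants depend only on $d,r,A,\kappa,\beta,\delta,K$.*

(i) *In time $O(n^{1+\delta})$ it outputs $\eta^*$ and all $g^*(x)$ to within $n^{-K}$, and a policy with average cost at most $\eta^*+n^{-K}$.*

(ii) *In the same time and to the same accuracy, it outputs the minimal expected cost until exit from a cube of side $L$, for every initial state.*

(iii) *It applies the policy in* (i) *to the first $T$ transitions of a sample path in expected total time $O(n^{1+\delta}+Tn^\delta L^{\max(d-2,0)})$.*

As a first example, take a controlled diffusion whose coefficients are bounded and whose covariance matrices are uniformly strictly diagonally dominant. Its standard Markov chain approximation with mesh $1/L$ (Kushner & Dupuis, 2001) satisfies Assumption 1.

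As a second, take $d$ buffers of capacity $L/2$ in heavy traffic. The actions set arrival and service rates that are of order one and differ by $O(1/L)$. If the walk is mirrored at empty and full buffers, unfolding it gives a model on the torus. For two buffers, part (iii) gives a nearly optimal controller with no policy table.

## 3. Time aggregation by regeneration

Throughout, $L$ is large, $c$ and $C$ denote positive constants, and $\tilde O$ hides powers of $\log L$.

Put $P^\alpha=(1-\lambda)p^\alpha$ with $0\le\lambda\le L^{-3}$. Let $P_\sigma$ be the matrix of a randomized stationary policy $\sigma$; randomization preserves Assumption 1. A *domain* $\Omega$ is either the torus, with $\lambda$ a fixed negative power of $L$, or a box whose sides are at most $L$ and within a factor 3 of each other. Its *size* is its shortest side. Functions vanish outside $\Omega$, and $G_U$ is the inverse of $I-P_\sigma$ restricted to $U$.

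We use three problems on a domain:
$$\text{(Opt) } u=\min_\alpha\{f+P^\alpha u\},\qquad \text{(Eval) } (I-P_\sigma)v=f,\qquad \text{(Occ) } m(I-P_\sigma)=f .$$
The last two are called *linear*. Here $f$ is bounded by a power of $L$, and solving a problem means doing so to a prescribed power of $1/L$. Values prescribed outside a box can be absorbed into $f$.

The following are the discrete Krylov–Safonov estimates.

**Lemma 1** (Kuo & Trudinger, 1990). *There are constants $p_0,a,s_*>0$ such that the following hold for every $\sigma$ and every cube $U\subset\mathbb Z^d$ of side $s\in[s_*,4L]$. Here $U'$ is the concentric cube of half the side.*

(i) *If $h\ge0$, and $h\ge P_\sigma h$ in $U$, then $(\operatorname{avg}_{U'}h^{p_0})^{1/p_0}\le C\min_{U'}h$.*

(ii) *If $h\ge0$, and $h=P_\sigma h$ in $U$, then $\max_{U'}h\le C\min_{U'}h$.*

(iii) *If $h\ge0$, and $h\le P_\sigma h$ in $U$, then $\max_{U'}h\le C_p(\operatorname{avg}_Uh^p)^{1/p}$ for every $p>0$.*

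(iv) *If $h=P_\sigma h$ in $U$, then $|h(x)-h(y)|\le C(|x-y|/s)^a\max_U|h|$ for $x,y\in U'$.*

The factor $1-\lambda$ is a harmless zero-order term. It can be removed by multiplying $h$ by a cosine of frequency $O(\sqrt\lambda)$ in an extra coordinate.

Each coordinate of the walk is a martingale with bounded, nondegenerate increments, plus a drift $O(1/L)$. This gives two standard facts, for arbitrary policies and $s_*\le s\le4L$.

- **(M1)** The time to move a distance $s$ has mean at most $Cs^2$, and exceeds $cs^2$ with probability at least $1/2$.
- **(M2)** A walk started within $\rho s\ge1$ of the complement of a box leaves the box before moving a distance $s$, with probability tending uniformly to one as $\rho\to0$.

In particular, the norm of $G_\Omega$ is bounded by a power of $L$.

For a large integer $\ell$, cut $\Omega$ by coordinate hyperplanes into $N$ *cores* $\mathcal S_j$ with sides in $[\ell,2\ell]$ and centres $o_j$. Distances between cores are counted in cores. The *block* $B_j$ consists of the states of $\Omega$ within $\ell/4$ of $\mathcal S_j$. Let $I_j\subset J_j$ be the cubes of radii $\ell/16$ and $\ell/8$ about $o_j$. The blocks overlap, but $J_j$ meets no block other than $B_j$. Put $q_j=c_0\ell^{-2}1_{I_j}$, where $c_0$ is a small constant fixed below.

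**Proposition 1.** *There is a constant $p>0$ such that, for every box $U\supset\mathcal S_j$ with sides at most $5\ell$, the following hold.*

(a) *If $h\ge0$, and $h\ge P_\sigma h$ in $U$, then $(\operatorname{avg}_Uh^p)^{1/p}\le C\min_{|x-o_j|\le\ell/4}h(x)$.*

(b) *$c\,(\operatorname{dist}(x,U^c)/\ell)^C\le G_Uq_j(x)\le C$ for $x\in U$.*

**Proof.** Cover $U$ by cubes whose sides are a small fixed multiple of their depth in $U$. A cube at depth $\rho\ell$ is joined to the centre by a chain of $O(1+|\log\rho|)$ such cubes, with consecutive ones overlapping in a fixed fraction of their volumes. By Lemma 1(i), the average and the minimum of $h^{p_0}$ are comparable on each cube, and hence on consecutive cubes. Along the chain they therefore change by a factor of at most $C\rho^{-C}$. States at bounded depth are reached by boundedly many nearest-neighbour steps, each changing $h$ by a bounded factor.

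The cubes at depth about $\rho\ell$ fill a fraction $O(\rho)$ of $U$. Jensen's inequality and a sum over dyadic $\rho$ give (a) for small $p$. For (b), apply the chain estimate to $h=G_Uq_j$. By (M1), this function is at most $C$, and is at least $c$ on the central half of $I_j$. □

Let $H_j(x,\cdot)$ be the discounted exit law from $J_j$ under $\sigma$. Let $\nu_j$ be $H_j(o_j,\cdot)$ normalized to a probability row vector. It depends only on $\sigma$ in $J_j$. Define
$$\mathcal L=I-P_\sigma+\sum_jq_j\nu_j .\tag{1}$$

**Proposition 2.** *We have $\mathcal L^{-1}\ge I$ entrywise. For any inverse polynomial accuracy there are $R=O(\log L)$ and an approximation of $\mathcal L^{-1}$, in the maximum row sum norm, with the following properties.*

(a) *Its rows in $\mathcal S_j$ are supported on, and depend only on $\sigma$ in, the cores within distance $R$ of $j$.*

(b) *It can be applied from either side to a vector supported in one core by solving $\tilde O(1)$ linear problems on nearby sets $B_k$ and $J_k$.*

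**Proof.** By Lemma 1(ii), $H_j(x,\cdot)\ge c\nu_j$ on $I_j$. By (M1) we can choose $c_0$ so that $G_{J_j}q_j\le c$. Then
$$H_j(x,\cdot)\ge(G_{J_j}q_j)(x)\,\nu_j\tag{2}$$
on $I_j$, and by the maximum principle on all of $J_j$.

Consider the chain that jumps from $J_j$ according to $H_j$ and follows $P_\sigma$ elsewhere. Call the part of the jump on the right of (2) a *regeneration at $j$*. Let $P^\circ\ge0$ be the kernel with the regenerations removed. Let $\hat G$ equal $G_{J_j}$ on each $J_j$ and the identity elsewhere. Then $\hat G\mathcal L=I-P^\circ$, so
$$\mathcal L^{-1}=\sum_{i\ge0}(P^\circ)^i\hat G\ge I .$$

The restriction $\mathcal L_j$ of $\mathcal L$ to $B_j$ is a rank-one modification of $I-P_\sigma$. The probability of regenerating before leaving $B_j$ is
$$\mathcal L_j^{-1}q_j=\frac{G_{B_j}q_j}{1+\nu_jG_{B_j}q_j}.$$
By Proposition 1(b), this is at least $c$ on $\mathcal S_j$, except within a small multiple of $\ell$ of $\Omega^c$. There (M2) applies. In both cases, the probability of reaching $\Omega\setminus B_j$ without regenerating is at most $1-c$.

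Put $\mathcal B=\sum_j1_{\mathcal S_j}\mathcal L_j^{-1}$. On $\mathcal S_j$, the function $(I-\mathcal B\mathcal L)w$ is the expectation of $w$ at the exit from $B_j$, on the event of no regeneration. Thus $\|I-\mathcal B\mathcal L\|\le1-c$. Truncating
$$\mathcal L^{-1}=\sum_{i\ge0}(I-\mathcal B\mathcal L)^i\mathcal B$$
after $O(\log L)$ terms proves (a) and (b). □

Section 5 needs a precise account of what our reductions do. Fix a small $\gamma>0$ and put $M=\lceil L^\gamma\rceil$. In expressions $M^{O(1)}$, the exponent depends only on $d$. A *field* assigns boundedly many words to each state. An *elementary operation* does one of three things:

- It defines a field by a formula in the coordinates, stored scalars, and the values of the data and earlier fields within distance $r$.
- It sums a field over a box.
- It computes with scalars.

Evaluating a formula at one state, or performing a scalar computation, takes $M^{O(1)}$ time and storage. On a domain of size $t\ge M^2$ we take $\ell=\lfloor t/M\rfloor$, so that $N=\Theta(M^d)$.

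**Proposition 3.** *A linear problem on such a domain reduces to $\tilde O(N)$ linear problems on boxes with sides at most $3\ell$, and $M^{O(1)}$ elementary operations.*

**Proof.** By (1),
$$v=\mathcal L^{-1}\Big(f+\sum_kq_k\,(\nu_kv)\Big),\qquad m=\Big(f+\sum_k(mq_k)\,\nu_k\Big)\mathcal L^{-1}.\tag{3}$$
Hence the numbers $\nu_kv$, or $mq_k$, solve a system with matrix $I-\tilde P$. Here $\tilde P(j,k)=\nu_j\mathcal L^{-1}q_k$ is the matrix of the chain embedded at regenerations. The inverse of this system is $I+(\nu_jG_\Omega q_k)_{jk}$, which is bounded by a power of $L$. Form the system by Proposition 2, solve it, and substitute in (3). □

## 4. Time-aggregation based optimization

We now prove the analogue of Proposition 3 for (Opt). Scale so that $|f|\le1$. Let $u^*$ be the solution and $L^{-K}$ the required accuracy.

Put $Z=L^{K_1}$, where the constant $K_1$ is chosen last. A quantity is *moderate* if it is bounded by $L^C$ with $C$ independent of $K_1$. It is *negligible* if it is a moderate multiple of $1/Z$. All subproblems are solved to accuracy $Z^{-3}$.

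**Flows.** An *excursion* in block $j$ is the state–action occupation measure of a deterministic policy run until it leaves $B_j$. It starts from one of the two measures $\nu_j^0=\nu_j$ and $\nu_j^1=1_{\mathcal S_j}$. A *local flow* $X$ is a nonnegative combination of excursions. Write $b^i(X)$ for the total coefficient of those starting from $\nu_j^i$, and $\partial X$ for the initial measure minus the exit measure.

The algorithm keeps a policy $\sigma$ and a local flow $X_j$ for each block. The remaining flow follows $\sigma$:
$$m(I-P_\sigma)=1-\sum_j\partial X_j,\qquad \mathbf X=m\sigma+\sum_jX_j .$$
Define
$$\tau_j=\langle\mathbf X,q_j\rangle,\qquad a_j^0=mq_j-b^0(X_j),\qquad a_j^1=1-b^1(X_j).$$
Thus $a^0_j$ is the mass of regenerations at $j$ that are not followed by an excursion. By (1),
$$m\mathcal L=\sum_j\big(a_j^0\nu_j^0+a_j^1\nu_j^1+\text{exit measure of }X_j\big).$$
If all $a_j^i$ are positive, Proposition 2 gives $m\ge\min_ja_j^1$. Then $\mathbf X$ is the occupation measure of a randomized policy started with unit mass at every state. The sum of that policy's costs over all initial states is $\langle\mathbf X,f\rangle$.

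**Prices.** Given numbers $\theta_j^0,\theta_j^1,\Theta_j$, put
$$v=G_\Omega\Big(f_\sigma-\sum_k(\theta_k^0+\Theta_k)q_k\Big).$$
The *reduced cost* of a local flow is
$$\bar f_j(X)=\langle X,f-\Theta_jq_j\rangle-\langle\partial X,v\rangle+\theta_j^0b^0(X)+\theta_j^1b^1(X).$$
Pairing the equation for $m$ with $v$ gives, for all prices,
$$\langle\mathbf X,f\rangle-\sum_xv(x)+\s_j\theta_j^1=\sum_j\big[\bar f_j(X_j)+\theta_j^0a_j^0+\theta_j^1a_j^1+\Theta_j\tau_j\big],\tag{4}$$
where $\s_j$ on the left is again the sum over $j$. Moreover,
$$v=\mathcal L^{-1}f_\sigma+\sum_k\zeta_k\mathcal L^{-1}q_k,\qquad \zeta_k=\nu_kv-\theta_k^0-\Theta_k .\tag{5}$$

Take $R$ from Proposition 2 for accuracy $Z^{-3}$. Call $k$ *near* $j$ if their distance is at most $R+1$. Dropping the other terms of (5) turns $\bar f_j(X)$ into $\langle V_j(X),y_j\rangle$, where $V_j$ is linear and
$$y_j=\big(1,\theta_j^0,\theta_j^1,\Theta_j,(\zeta_k)_{k\text{ near }j}\big)\in\mathbb R^D,\qquad D=\tilde O(1).$$
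Coordinates are numbered from $0$, and we pad with zeros to make $D$ common to all blocks. The truncation error is negligible for moderate flows and prices. For one excursion, any change of $\sigma$ outside the near cores changes $V_j$ by at most a moderate multiple of $Z^{-3}$.

**Items.** An *item* is a triple $(X,\varphi,Y)$ consisting of a local flow, a fee $\varphi\ge0$ and a vector $Y\in\mathbb R^D$. It is a nonnegative combination of *primitive* items, of which there are two kinds:

- an excursion, with fee $0$ and its computed vector $V_j$;
- the zero flow, with fee $1$ and vector $e_0\pm e_i/Z$ for some $i\ge1$.

Thus $Y-V_j(X)-\varphi e_0$ is negligible whenever $\varphi$ and the $b^i(X)$ are moderate.

Each block holds $D$ items. Their flows sum to $X_j$, and their vectors are the columns of a nonsingular matrix $\mathbf Y_j$. For a parameter $\mu>0$, define
$$\Gamma=\langle\mathbf X,f\rangle+(\text{all fees})-\sum_xu^*(x),$$
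$$\Phi=\frac\Gamma\mu-\sum_j\Big[\log|\det\mathbf Y_j|+W\log a_j^0+W\log a_j^1+W'\log\tau_j\Big].$$
The weights $1\le W\le W'$ are $\tilde O(1)$ and are fixed in the proofs below. The algorithm uses only differences of $\Gamma$, so it does not need $u^*$.

To *reset* block $j$, put all of $X_j$ into one item and recompute its vector $V$. Take $\mu(0,1,e_0+e_i/Z)$, $1\le i<D$, as the other items. If the first item is given fee $\varphi$, the determinant is
$$(\mu/Z)^{D-1}\Big(V_0+\varphi-Z\sum_{i\ge1}V_i\Big).$$
Choose $\varphi\in\{0,2\mu\}$ so that its absolute value is at least $\mu^DZ^{1-D}$. Each block also carries a mark, which a reset removes.

Multiplying item $i$ of block $j$ by $1+\Delta_{ji}$ produces changes $d\Gamma$, $da_j^i$, $d\tau_j$ that are linear in $\Delta$. Write $\Phi'(\Delta)$ for the derivative of $\Phi$ in this direction, and put
$$\|\Delta\|=\sum|\Delta_{ji}|+W\sum\frac{|da_j^i|}{a_j^i}+W'\sum\frac{|d\tau_j|}{\tau_j},\qquad\vartheta=\frac1{100D^2}.$$

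**Algorithm 1.**

(i) Start with any $\sigma$, zero local flows, and $\mu$ equal to a moderate upper bound on $2|\Omega|\max_\sigma\|G_\Omega\|$. Reset every block. Then repeatedly perform the first applicable step below.

(ii) *Merge.* If $a_j^0<\tau_j/4$ or $a_j^1<1/4$, replace $\sigma$ on $B_j$ by the policy whose action probabilities are proportional to $m\sigma+X_j$. Set $X_j=0$, and reset all blocks within distance $R+2$ of $j$.

(iii) *Test.* If block $j$ is unmarked, consider the $2D$ vectors $y$ given by $\mathbf Y_j^{\mathrm T}y=\mathbf 1\pm e_i/(4D)$. For each, search as described below for a primitive item with $\langle Y,y\rangle<0$.

- If none is found, mark the block.
- Otherwise make a *cut*. Scale one item found so that its vector is $\mathbf Y_jw$ with $\|w\|_1=1$. Multiply each old item $i$ by $1-w_i/(8D)$. Add $1/(8D)$ times the new item to an old item with the largest $w_i$.

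(iv) *Rescale.* Minimize $\Phi'(\Delta)$ over $\|\Delta\|\le1$, to within $\vartheta/10$. If the value is below $-2\vartheta$, take a step of norm $\vartheta/2$ in that direction. Unmark each block for which $\sum_i|\Delta_{ji}|$, accumulated since it was marked, exceeds $1/(20D)$.

(v) If $\mu>L^{-K}/N^2$, halve $\mu$. Otherwise evaluate the policy of $\mathbf X$ and stop.

The search in (iii) works as follows. If $|y_i|>Zy_0$ for some $i\ge1$, a primitive item with zero flow qualifies. Otherwise $y_0>0$, and we scale to $y_0=1$. Solve (Opt) on $B_j$ with cost $f-\Theta_jq_j$ and outside values given by the truncated formula (5). The greedy policy nearly minimizes $\langle V_j(X),y\rangle$ from both starting measures, with error at most a moderate multiple of $Z^{-2}$. Consequently, while a block is marked,
$$\langle V_j(X),y\rangle\ge-y_0/Z\quad\text{for every excursion }X\tag{6}$$
holds for the tested vectors $y$, and hence on the convex cone they generate.

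The next two propositions assume the invariant
$$a_j^0\ge\tau_j/8,\qquad a_j^1\ge1/8,\qquad \tau_j>0,\qquad \Gamma\text{ is moderate}.\tag{7}$$
Under (7), $m\ge1/8$. The mass of $\mathbf X$ at each state is moderate and at least one, and the fees sum to at most $\Gamma$. Therefore $\tau_j$, $1/\tau_j$ and all entries of $\mathbf Y_j$ are moderate.

**Proposition 4.** *If $W=\tilde O(1)$ is large enough, every merge, cut and rescaling lowers $\Phi$ by at least $\vartheta^2/4$.*

**Proof.** *Merge.* The block $B_j$ meets no $J_k$ with $k\ne j$. Hence these $\nu_k$ are unchanged, and the other local flows remain valid. An exact merge leaves $\mathbf X$ and all $a_k^i$ with $k\ne j$ unchanged. It replaces $a_j^0$ by $\tau_j$ and $a_j^1$ by $1$. Neither falls, and one at least triples. Errors in the new policy have negligible effect, because $m\ge1/8$ and $G_\Omega$ is moderate.

There are $\tilde O(1)$ resets. Each raises $\Phi$ by at most $O(K_1D\log L)$, a bound independent of $W$. Choose $W$ so that $W\log3$ exceeds their total by $2$.

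*Cut.* The sum of the columns of $\mathbf Y_j$ is unchanged. The coefficient of the primitive item is moderate, since its vector has a coordinate equal to one. So $\bar f_j(X_j)$ plus the fees changes negligibly, for all prices in $[-1,1]$. Comparing coefficients of the prices in (4) shows that $\Gamma$ and all $a_k^i$, $\tau_k$ change negligibly.

Let $w_h$ be the largest entry of $w$, and $S=\sum_iw_i$. The inequality $\langle Y,y\rangle<0$ gives $S<1/(4D)$. If $w_h\ge0$, then $w_h\ge(1+S)/(2D)$. If $w_h<0$, then $S=-1$ and $w_h\ge-1/D$. In both cases $w_h-S\ge1/(4D)$.

The determinant is multiplied by $\prod_{i\ne h}(1-w_i/(8D))$. The logarithm of this product is at least
$$\frac{w_h-S}{8D}-\frac1{64D^2}\ge\frac1{64D^2}.$$

*Rescaling.* The change in $\Phi$ is at most $\Phi'(\Delta)+\|\Delta\|^2\le-\vartheta^2/2+\vartheta^2/4$. □

**Proposition 5.** *If $W'=\tilde O(1)$ is large enough, then $\Gamma\le\tilde O(N)\mu$ whenever step* (v) *is reached.*

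**Proof.** We construct prices, solve each block at those prices, and glue the solutions into a lower bound for $u^*$.

*Prices.* At step (v), $\Phi'(\Delta)\ge-3\vartheta\|\Delta\|$ for all $\Delta$. By linear programming duality there are numbers $\omega\in[1-3\vartheta,1+3\vartheta]$, one for each term of the norm, such that for all $\Delta$,
$$\frac{d\Gamma}\mu=\sum\omega\,\Delta_{ji}+W\sum\omega\,\frac{da_j^i}{a_j^i}+W'\sum\omega\,\frac{d\tau_j}{\tau_j}.$$
With the corresponding $\omega$, set $\theta_j^i=\mu W\omega/a_j^i$ and $\Theta_j=\mu W'\omega/\tau_j$. These prices and their reciprocals are moderate. Comparison with (4) shows that each item satisfies $\bar f_j(X)+\varphi=\mu\omega$.

Every block is marked. If $\mathbf Y$ is the matrix that block $j$ had when it was marked, then
$$\|\mathbf Y^{\mathrm T}y_j/\mu-\mathbf 1\|_1\le6\vartheta D+\frac1{10D}<\frac1{4D}.$$
Hence (6) holds for $y_j$.

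*Local solutions.* Let $u_j$ solve (Opt) on $B_j$ with cost $f-\sum_k\Theta_kq_k$ and outside values $v$. By (6),
$$\langle\nu_j^i,v-u_j\rangle\le\theta_j^i+\text{negligible},\qquad i=0,1.\tag{8}$$
The cost of $\sigma$ in the same problem is $v+\theta_j^0G_{B_j}q_j$. Therefore
$$h_j=v+\theta_j^0G_{B_j}q_j-u_j$$
is nonnegative and satisfies $h_j\ge P_\sigma h_j$ in $B_j$. By (8), $\nu_jh_j\le C\theta_j^0$. Proposition 1(a) now gives $(\operatorname{avg}_{B_j}h_j^p)^{1/p}\le C\theta_j^0$.

Let $x\in\mathcal S_k$ lie within $\ell/8+r$ of $\mathcal S_j$. The part of $\Omega$ within $\ell/10$ of $x$ lies in $B_j\cap B_k$. There the function $w=(u_j-u_k)^+$ satisfies $w\le Pw$ under the policy that is optimal for $u_k$. Outside $\Omega$ this inequality is trivial. Also $w\le C\theta_j^0+h_k$. Lemma 1(iii) yields
$$u_j(x)-u_k(x)\le C(\theta_j^0+\theta_k^0).$$

Adjacent cores satisfy $\tau_j\le C\tau_k$. To see this, let $U$ be the smallest box containing both, and use the policy of $\mathbf X$. Proposition 1(b) gives $G_Uq_j\le CG_Uq_k$ on $I_j$, and hence on $U$. Now sum over the visits to $U$. Together with (7), this gives
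$$u_j(x)-u_k(x)\le C\,(W/W')\,\Theta_j .\tag{9}$$

*Gluing.* Run a policy that is optimal for $u^*$, from $x\in\mathcal S_j$, until it leaves the set $U$ of states of $\Omega$ within $\ell/8$ of $\mathcal S_j$. Let $\chi(x)$ be the probability that it is then still in $\Omega$.

By repeated use of (M2), the probability of travelling $\ell/16$ inside $\Omega$ while staying within $\ell/\log^2L$ of $\Omega^c$ is at most $\exp(-c\log^2L)$. At deeper states within $\ell/16$ of $\mathcal S_j$, Proposition 1(b) gives $G_Uq_j\ge(\log L)^{-C}$. Hence
$$\chi(x)\le(\log L)^C\,G_Uq_j(x)+\text{negligible}.$$

Take $W'=W(\log L)^{C+1}$. The term $\Theta_jG_Uq_j(x)$ subtracted from the running cost then covers $\chi(x)$ times the right side of (9). Let $\bar u$ equal $u_j$ on each $\mathcal S_j$. With discounting understood, we obtain
$$\bar u(x)\le E_x\big[\text{sum of }f\text{ until exit from }U+\bar u(\text{exit state})\big]+\text{negligible}.$$
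The expected number of such stages is moderate, so iteration gives $\bar u\le u^*+\text{negligible}$.

By (8) with $i=1$, it follows that $\sum_xu^*(x)\ge\sum_xv(x)-\sum_j\theta_j^1-\text{negligible}$. Substituting in (4) gives $\Gamma\le2\mu N(D+2W+W')$. □

**Proposition 6.** *Problem* (Opt) *on a domain of size at least $M^2$ reduces to $\tilde O(N)$ problems* (Opt) *on blocks, together with $M^{O(1)}$ linear problems and elementary operations.*

**Proof.** We first check (7) during the first $N^2$ steps. A rescaling starts with the thresholds in (ii) satisfied up to a negligible error, and makes relative changes of at most $\vartheta$. All other decreases in $a_j^0/\tau_j$ and $a_j^1$ are negligible. No step raises $\Gamma$ by more than $\tilde O(\mu)$. Thus (7) holds by induction, once $K_1$ is large enough.

Initially $\Phi\le\tilde O(N)$, and under (7) we have $\Phi\ge-\tilde O(N)$. There are $O(\log L)$ halvings of $\mu$, and by Proposition 5 each raises $\Phi$ by $\tilde O(N)$. By Proposition 4 there are therefore $\tilde O(N)$ merges, cuts and rescalings. These remove $\tilde O(N)$ marks in total, so there are $\tilde O(N)$ tests. In particular, the algorithm stops before step $N^2$.

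At termination $\Gamma\le L^{-K}/2$. The cost of the policy of $\mathbf X$ is at least $u^*$ at each state, so it exceeds $u^*$ nowhere by more than $L^{-K}/2$.

Each test solves at most $2D$ problems (Opt). The remaining work consists of linear problems, field formulas, sums, matrix calculations, and linear programs of size $\tilde O(N)$ with $O(\log L)$-bit data. The upper bound on $\Phi$ gives $|\det\mathbf Y_j|\ge\exp(-\tilde O(N))$, and an item is scaled up by a factor of at most $\exp(\tilde O(N))$ in total. Rounding the scalars to $N^2$ bits therefore has negligible effect. □

## 5. Removing the storage

Recursion on Propositions 3 and 6 gives almost linear time, but it keeps many full-length fields. We now replace these fields by short codes.

Fix an integer $k_0$ and a large constant $\Lambda$. Put $Q=\lceil L^{1/k_0}\rceil$ and $s_k=M^2Q^k$ for $0\le k\le k_0$. A domain of size at least $\Lambda s_k$ is cut into cores with $\ell=s_k$, called *$k$-cells*. We choose these partitions to be nested.

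The *$k$-code* of a solution has one number for each $k$-cell $j$. For (Opt) and (Eval) it is the value at $o_j$, and for (Occ) it is $mq_j$. A domain of size less than $\Lambda s_k$ counts as a single $k$-cell, and its code is empty.

**Proposition 7.** *For each $K$ there is a $K'$ with the following property. Given the $k$-code to within $L^{-K'}$, the solution on any $k$-cell can be computed to within $L^{-K}$ by $\tilde O(1)$ elementary operations and $\tilde O(1)$ problems on domains with sides $O(s_k)$. Only data and code within distance $\tilde O(s_k)$ of the cell are used.*

**Proof.** If the code is empty, solve the problem itself. For (Occ), use the second formula in (3) and Proposition 2.

It remains to treat (Opt), of which (Eval) is a special case. Let $u$ be the solution, $\xi_j$ the given code, and $w$ an approximation, initially zero. For each cell $j$, let $w_j$ solve the problem on the states of $\Omega$ within $\Lambda s_k/3$ of $o_j$, with outside values $w$. Then replace $w$ on every cell $j$ by
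$$w_j-w_j(o_j)+\xi_j .$$

Put $h=w_j-u$. At each state of the local problem there are actions $\alpha,\alpha'$ with $P^\alpha h\le h\le P^{\alpha'}h$. Thus $h=P_\sigma h$ for some randomized $\sigma$, and $|h|\le\|w-u\|_\infty$.

If $o_j$ is at least $\sqrt\Lambda\,s_k$ from $\Omega^c$, apply Lemma 1(iv). Otherwise apply (M2), since $h=0$ outside $\Omega$. In both cases, for large $\Lambda$, the oscillation of $h$ on the cell is at most $\frac12\|w-u\|_\infty$.

Each round therefore halves the error, up to the errors in the code and the local solutions. So $O(\log L)$ rounds suffice, and their result on one cell depends only on cells within distance $O(\log L)$. □

A *list* is a sequence of fields. Each is given by a formula in earlier fields, or is the solution of a problem whose data are earlier fields. At level $k$ we store a formula without evaluating it. We store a solution as a description of its problem together with its $k$-code.

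**Algorithm 2.**

(i) $\mathrm{Solve}_k$(problem). If the domain has size less than $\Lambda s_k$, append the problem to the list with an empty code. Otherwise run the reduction of Proposition 3 or 6, appending formulas and using $\mathrm{Solve}_k$ for subproblems and $\mathrm{Scan}_k$ for sums. Read the $k$-code of the result by $\mathrm{Scan}_k$. Delete the fields created during the call, and append the problem with this code.

(ii) $\mathrm{Refine}_k$(box), for $k\ge1$. Go through the solutions in the list in order. For each of their $k$-cells in the current region, run Proposition 7 using $\mathrm{Solve}_{k-1}$ and $\mathrm{Scan}_{k-1}$. Keep only the resulting $(k-1)$-code on that cell. Start with a region large enough that it can shrink by the distance in Proposition 7 after each field, and still contain the box with a margin $s_k$.

(iii) $\mathrm{Scan}_k$(box) produces the values of all the fields on the box, one state at a time. Cut the box into pieces with sides at most $s_k$. For $k\ge1$, apply $\mathrm{Refine}_k$ and then $\mathrm{Scan}_{k-1}$ to each piece, and discard the finer codes. For $k=0$, decode as in (ii), but use explicit arrays and solve the small problems by value iteration or its transpose.

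**Proposition 8.** *Suppose $\gamma$ is small enough in terms of $d$ and $k_0$. Then Algorithm 2 outputs the solution of any of the three problems, to any fixed inverse polynomial accuracy, in time $M^{O(k_0)}n$ with storage $M^{O(1)}Q^d$.*

**Proof.** *Consistency and accuracy.* Define the values of a field to be those produced by scanning. The refinement of a cell is a deterministic function of the nearby code of that field and the nearby values of earlier fields. By induction on the level and on the position in the list, every scan therefore produces the same values. This also covers discontinuous formulas, such as the choice of a greedy action.

Each solution need only be accurate for its own problem, whose data are the earlier fields as just defined. So errors do not accumulate along the list. By Proposition 7 and induction on $k$, any prescribed accuracy follows from a sufficiently accurate $k$-code. Each reduction divides the size by at least $M/3$, so the recursion has depth $O(1/\gamma)$ at each level. All the accuracies required are thus fixed powers of $1/L$.

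*Length of the list.* Each active call holds $M^{O(1)}$ fields and scalars, and boundedly many calls are active. The list therefore has length $M^{O(1)}$ for large $L$, with an exponent independent of $\gamma$ and $k_0$. It follows that $\mathrm{Scan}_{k-1}$ reads codes only within $M^{O(1)}s_{k-1}$ of its box. For small $\gamma$ this is at most $s_k$, so the margins in (ii) suffice.

*Time.* Let $c_k$ bound the time per state of $\mathrm{Scan}_k$ on boxes of size at least $s_k$. In each reduction, the subproblems of the same class (linear or not) have total volume $\tilde O(1)$ times that of the domain. The passage from (Opt) to linear problems multiplies the volume by $M^{O(1)}$, but it occurs only once on each branch of the recursion. Hence $\mathrm{Solve}_k$ takes time $M^{O(1)}c_k|\Omega|$.

Refining one piece makes $M^{O(1)}$ calls at level $k-1$, on volumes $O(s_k^d)$. Thus $c_k\le M^{O(1)}c_{k-1}$. The problems solved explicitly at level $0$ are on boxes with sides $O(M^2)$, so $c_0=M^{O(1)}$ by (M1). Therefore $c_{k_0}=M^{O(k_0)}$. Since $s_{k_0}\ge L$, we may append the given problem with an empty $k_0$-code and scan it. This takes time $M^{O(k_0)}n$.

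*Storage.* At any moment the $(k-1)$-codes cover one region of side $M^{O(1)}s_k$. They occupy $M^{O(1)}Q^d$ words. There are $k_0$ levels, and the explicit arrays occupy $M^{O(1)}$ words. □

**Proof of Theorem 1(i) and (ii).** Take $k_0=\lceil2/\delta\rceil$. Then take $\gamma$ so small that the factors $M^{O(k_0)}$ are at most $n^{\delta/2}$. Part (ii) is Proposition 8 with $\lambda=0$.

For part (i), lift the walk to $\mathbb Z^d$. Apply Lemma 1(i) to the probability of hitting $y$ before leaving the cube of side $4L$ about $y$. On the half cube this probability is at least $cL^{-d/p_0}$. By (M1), all mean hitting times on the torus, under all stationary policies, are at most $H=CL^{2+d/p_0}$.

Let $u$ solve (Opt) on the torus with $\lambda>0$. Following any stationary policy from $x$ until it hits $y$, and using $|u|\le1/\lambda$, gives $u(x)-u(y)\le2H$. The function
$$\min_\alpha\{f+p^\alpha u\}-u$$
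takes values in $[\lambda\min u,\lambda\max u]$, an interval of length at most $2\lambda H$. Averaging against stationary distributions shows that this interval contains $\eta^*$. It also contains the average cost of any policy that is greedy for $u$.

Under an optimal policy, $w=u-g^*$ satisfies $w\le pw+2\lambda H$. Hence $w(x)-w(y)\le2\lambda H^2$ for all $x,y$.

Take for $\lambda$ a sufficiently small power of $1/L$, and compute $u$ with sufficient accuracy by Proposition 8. One scan gives $u(0)$ and the estimate $\lambda u(0)$ of $\eta^*$. A second scan outputs $u(x)-u(0)$ and a greedy action at each $x$. □

## 6. On-line control and games

**Proof of Theorem 1(iii).** For each $k<k_0$, keep the $k$-code of $u$ within distance $s_{k+1}$ of a reference state. Whenever the process has moved $s_{k+1}/4$ from that state, make the current state the reference and apply $\mathrm{Refine}_{k+1}$. Treat higher levels first. The codes that are needed lie within $M^{O(1)}s_{k+1}$ of the current state, so they are available at the next level. If $s_{k+1}\ge L$, the stored code covers the torus and is never renewed.

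A renewal takes time $M^{O(k_0)}s_{k+1}^d$. By (M1), the expected number of renewals in $T$ transitions is $O(1+T/s_{k+1}^2)$. Each action is obtained from the $0$-code in time $M^{O(1)}$. Summing over $k$ gives the stated time bound. By consistency, the actions are those of the stationary policy in (i). □

The storage argument does not use the convexity on which Section 4 relies. It therefore extends to two players, with a weaker time bound.

**Proposition 9.** *Replace $\min_\alpha$ by $\min_\alpha\max_{\alpha'}$, over boundedly many pairs of actions that satisfy Assumption 1. The value of the game until exit from a cube of side $L$ can be output to within $n^{-K}$ in time $O(n^{1+2/d+\delta})$ with $O(n^\delta)$ storage.*

**Proof.** The difference $h$ of two solutions again satisfies $h=P_\sigma h$ for a mixture $\sigma$ of action pairs. So Proposition 7 still holds.

In place of Algorithm 1, repeatedly solve on all blocks with the current outside values, and keep each result on its core. After $i$ sweeps, the error is at most the initial error times the largest probability of remaining in $\Omega$ through $i$ block exits. By (M1), the expected number of block exits is $O(M^2)$. Hence $\tilde O(M^2)$ sweeps suffice.

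Each reduction now multiplies the volume by $\tilde O(M^2)$ while dividing the size by about $M$. The recurrence in Proposition 8 becomes $c_k\le M^{O(1)}Q^2c_{k-1}$. This adds a factor $O(L^2)$ to the time and leaves the storage bound unchanged. □

## 7. Conclusions

For uniformly elliptic lattice models with drift of diffusive order, recursive time aggregation achieves time $O(n^{1+\delta})$ and storage $O(n^\delta)$ together, although every state is controllable.

The result has definite limits. It assumes a known model and a fixed dimension. It does not cover drifts of order one, degenerate noise, or general boundary controls. It says nothing about the unmodified cyclic algorithm of Cao et al. (2002). The constants grow very rapidly as $\delta\to0$, so the theorem determines exponents and makes no claim about practical speed. Whether games can also be solved in almost linear time is left open.

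## References

Ahmadinejad, A., Kelner, J., Murtagh, J., Peebles, J., Sidford, A., & Vadhan, S. (2020). High-precision estimation of random walks in small space. *Proceedings of FOCS*.

Athreya, K. B., & Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society*, *245*, 493–501.

Bouvrie, J., & Maggioni, M. (2012). Multiscale Markov decision problems: compression, solution, and transfer learning. arXiv:1212.1143.

Brandt, A. (1977). Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation*, *31*, 333–390.

Cao, X.-R., Ren, Z., Bhatnagar, S., Fu, M., & Marcus, S. (2002). A time aggregation approach to Markov decision processes. *Automatica*, *38*, 929–943.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., & Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of FOCS*.

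Chow, C.-S., & Tsitsiklis, J. N. (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, *36*, 898–914.

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A. B., Sidford, A., & Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *Proceedings of STOC*.

Dong, S., Goranci, G., Li, L., Sachdeva, S., & Ye, G. (2024). Fast algorithms for separable linear programs. *Proceedings of SODA*.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., & Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Foias, C., & Temam, R. (1984). Determination of the solutions of the Navier–Stokes equations by a set of nodal values. *Mathematics of Computation*, *43*, 117–133.

Forestier, J.-P., & Varaiya, P. (1978). Multilayer control of large Markov chains. *IEEE Transactions on Automatic Control*, *23*, 298–305.

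Hoppe, R. H. W. (1986). Multi-grid methods for Hamilton–Jacobi–Bellman equations. *Numerische Mathematik*, *49*, 239–254.

Kuo, H.-J., & Trudinger, N. S. (1990). Linear elliptic difference inequalities with random coefficients. *Mathematics of Computation*, *55*, 37–53.

Kushner, H. J., & Chen, C.-H. (1974). Decomposition of systems governed by Markov chains. *IEEE Transactions on Automatic Control*, *19*, 501–507.

Kushner, H. J., & Dupuis, P. (2001). *Numerical methods for stochastic control problems in continuous time* (2nd ed.). New York: Springer.

Kyng, R., Meierhans, S., & Probst Gutenberg, M. (2022). Derandomizing directed random walks in almost-linear time. arXiv:2208.10959.

Målqvist, A., & Peterseim, D. (2014). Localization of elliptic multiscale problems. *Mathematics of Computation*, *83*, 2583–2603.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *43*, 309–318.

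Smears, I., & Süli, E. (2014). Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients. *SIAM Journal on Numerical Analysis*, *52*, 993–1016.

Yamnitsky, B., & Levin, L. A. (1982). An old linear programming algorithm runs in polynomial time. *Proceedings of FOCS*.
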